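# Enforcing the second law exactly in a finite element projection problem of Data-Driven Computational Mechanics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the data-driven treatment of diffusion–reaction, given gradient and flux fields are projected onto the fields that satisfy compatibility and conservation. The result may violate the second law of thermodynamics. We ask whether finite elements still converge when this non-convex constraint is imposed exactly on every element. We consider the natural mixed formulation on quasi-uniform simplicial meshes in dimension $d\ge2$, with homogeneous boundary conditions and a bounded reaction coefficient $\zeta\ge0$. The constraint is pointwise at lowest order and holds in the element mean at higher order. If the source is not identically zero, or if $\zeta$ is identically zero or almost everywhere positive, the discrete global minimizers converge strongly to the set of exact ones. No extra regularity, Lagrange multiplier or strict feasibility is assumed. In the remaining case the method can lock. The optimal order is retained when the unconstrained solution is uniformly dissipative. In planar examples without source or reaction, however, the lowest-order method drops from order one to at most $1/2$ for a smooth solution, and to at most $1/3$ for a solution with Lipschitz gradient and flux.

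## 1 Introduction

*Data-Driven Computational Mechanics* (DDCM) dispenses with a constitutive law. In a diffusion–reaction problem it looks for a gradient $\mathbf e$ and a flux $\mathbf s$ that obey compatibility and conservation and lie near measured gradient–flux pairs. Once the pairs have been assigned to the points of the domain, what remains is an orthogonal projection. Bazon, Gebhardt, Buscaglia and Ausas [4] proved that this problem is well posed and analyzed its finite element approximation. They also checked their computed fields against the second law, $\mathbf s\cdot\mathbf e\le0$, and found no violation.

The projection does not guarantee that outcome, and the obvious remedy is to require the inequality on each element. *Does the method then still converge?* The constraint is not convex and is not preserved by interpolation. Nor can it always be made strict, since it forces $\mathbf s\cdot\mathbf e$ to vanish along closed flux lines. The discrete constraint set might therefore miss part of the exact one and produce a wrong limit, as in the Lavrentiev phenomenon [3].

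DDCM originates with Kirchdoerfer and Ortiz [9], and its variational theory with Conti, Müller and Ortiz [6]. Schiemann and Meyer [14] carried the data convergence theory over to finite elements for conductivity. Thermodynamic constraints are more recent. Nguyen, Roccia and Gebhardt [11] penalize an analogous inequality for beams. The closest work is that of Ausas, Codina, Bazon and Haveroth [1], who develop solvers for the lowest-order discrete problem studied here and assess them numerically. They also describe an earlier study, reference 13 of [1], which we know only through their account. It proves existence for the exact constrained problem by compensated compactness, as well as $\Gamma$-convergence of penalized functionals. It also gives a discrete convergence framework that couples the mesh, the data approximation and the growth of the penalty.

The present work removes the penalty. Our setting is the natural formulation of [4], with quasi-uniform meshes, homogeneous boundary conditions, source $q$ and reaction coefficient $\zeta\ge0$.

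- If $q\ne0$ or $\zeta=0$, every feasible state is a strong limit of discrete feasible states with *the same dissipation on each element* (Theorem 2.4). Elements near the Dirichlet boundary are regrouped, and one exceptional case needs a common factor tending to one.
- Under the same assumption, or if $\zeta>0$ a.e., the exactly constrained method converges. So does the penalized method, however fast the penalty grows (Theorem 2.5).
- Without these assumptions convergence can fail, and with them the order can deteriorate (Section 3).

To our knowledge these results are new. The main idea is that the discrete conservation law lets neighboring elements exchange dissipation, provided the potential varies along their common face. Two small oscillations of the potential make the required exchanges inexpensive.

Section 2 states the problems and proves convergence. Section 3 examines three test cases analytically. Section 4 discusses limitations, and the appendix constructs a weight used in the proofs.

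## 2 The model problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz polytope, with points denoted by $\xi$. The Dirichlet boundary $\Gamma$ is closed and has positive surface measure. The rest of the boundary is insulated. We assume $q\in L^2(\Omega)$ and $0\le\zeta\in L^\infty(\Omega)$, and we fix $\kappa>0$ and data $\tilde{\mathbf e},\tilde{\mathbf s}\in[L^2(\Omega)]^d$. The $L^2$ norm and scalar product are $\|\cdot\|$ and $(\cdot,\cdot)$.

### 2.1 The exact problem

Let $U=\{v\in H^1(\Omega): v=0\text{ on }\Gamma\}$. Let $X$ be the Hilbert space of states $x=(u,\mathbf e,\mathbf s)$ with $u\in U$, $\mathbf e=\nabla u$ and $\mathbf s\in[L^2(\Omega)]^d$. Put

$$\|x\|_X^2=\|\mathbf e\|^2+\kappa\|\mathbf s\|^2,\qquad J(x)=\tfrac12\|\mathbf e-\tilde{\mathbf e}\|^2+\tfrac\kappa2\|\mathbf s-\tilde{\mathbf s}\|^2 .$$

The feasible set $Z\subset X$ is defined by the weak form of $\nabla\cdot\mathbf s+\zeta u=q$:

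$$(\zeta u,v)-(\mathbf s,\nabla v)=(q,v)\qquad\forall v\in U. \tag{1}$$

Taking $v=u$ gives the total dissipation,

$$-(\mathbf s,\mathbf e)=D(u):=(q,u)-(\zeta u,u). \tag{2}$$

> **Problem (P1).** Minimize $J$ over $Z$.

> **Problem (P2).** Minimize $J$ over $Z^-=\{x\in Z:\ \mathbf s\cdot\mathbf e\le0\text{ a.e.}\}$.

The set $Z^-$ is not empty, since it contains the solution of (1) with $\mathbf s=-\nabla u$.

**Remark.** Physically sound data do not make the constraint redundant. In fact, *every* $x\in Z$ solves P1 for some data obeying Fourier's law. For small $\alpha>0$, the Lax–Milgram theorem gives $\lambda\in U$ with

$$(\nabla\lambda,\nabla v)-\kappa\alpha(\zeta\lambda,v)=\kappa(\alpha\mathbf e+\mathbf s,\nabla v)\qquad\forall v\in U.$$

Take $\tilde{\mathbf s}=\mathbf s-\nabla\lambda/\kappa$ and $\tilde{\mathbf e}=-\tilde{\mathbf s}/\alpha$. The variation of $J$ along $Z$ at $x$ is then $(\mathbf e-\tilde{\mathbf e},\nabla\delta u)+(\zeta\lambda,\delta u)=0$.

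### 2.2 Approximation

Let $\mathcal T_h$ be a sequence of conforming, shape-regular, quasi-uniform simplicial meshes with maximal diameter $h\to0$, in each of which $\Gamma$ is a union of faces. Write $\mathrm{CG}_k$ and $\mathrm{DG}_k$ for the continuous and discontinuous piecewise polynomials of degree $k$. For fixed $k\ge0$, the natural formulation of [4] uses

$$U_h=\mathrm{CG}_{k+1}\cap U,\qquad S_h=[\mathrm{DG}_k]^d .$$

Its feasible set $Z_h$ consists of the states with $u_h\in U_h$ and $\mathbf s_h\in S_h$ that satisfy (1) for all $v\in U_h$. Identity (2) also holds on $Z_h$. We denote by $\Pi_h$ the $L^2$ projection onto $S_h$, and define

$$\mathcal V_h(x_h)=\sum_{K\in\mathcal T_h}\Big(\int_K\mathbf s_h\cdot\mathbf e_h\Big)_+,\qquad Z_h^-=\{x_h\in Z_h:\mathcal V_h(x_h)=0\}.$$

> **Problem (P2$_h$).** Given $\rho_h\in(0,\infty]$, minimize $J+\rho_h\mathcal V_h$ over $Z_h$. For $\rho_h=\infty$, this means minimizing $J$ over $Z_h^-$.

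For $k=0$, membership in $Z_h^-$ is exactly the pointwise second law.

**Active elements.** For $k=0$, an element whose vertices all lie on $\Gamma$ cannot dissipate. We therefore regroup the elements near $\Gamma$. Throughout, $h$ is sufficiently small.

A bounded Lipschitz domain admits a smooth field $V$, with $|V|\le1$, such that $\xi+tV(\xi)$ lies in $\Omega$ at distance at least $c_0t$ from $\partial\Omega$, for all $\xi\in\bar\Omega$ and small $t>0$ [7]. Take $c_0\le1$ and set

$$\Phi_h(\xi)=\xi+t(\xi)V(\xi),\qquad t(\xi)=\big(4h/c_0-\operatorname{dist}(\xi,\Gamma)\big)_+ .$$

The distance from $\Phi_h(\xi)$ to $\Gamma$ is at least $\max\{c_0t,\operatorname{dist}(\xi,\Gamma)-t\}>h$.

Call a vertex *active* if it belongs to a closed element that meets $\Phi_h(\bar\Omega)$. No active vertex lies on $\Gamma$. Every inactive vertex is within $Ch$ of $\Gamma$, and every point is within $Ch$ of an active vertex. Moreover, two active vertices at distance $O(h)$ are joined by $O(1)$ edges through active vertices. To see this, join the corresponding points $\xi,\xi'$ by a curve of length $O(h)$ in $\bar\Omega$, and take the elements that meet its image under $\Phi_h$.

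An element or interior face is *active* if it has an active vertex. Attach each inactive element to an active one within distance $Ch$. For active $K$, let $\omega_K$ be the union of $K$ and the elements attached to it. For inactive $K$, let $\omega_K=\emptyset$. These sets partition $\Omega$, and $\omega_K=K$ outside a layer of width $Ch$ around $\Gamma$.

Let $P_h\subset\mathrm{DG}_0$ consist of the functions that are constant on each $\omega_K$. The elements around a vertex are connected through faces containing that vertex. Hence, for $p\in P_h$,

$$j(p)|_K:=\max_{K'\cap K\ne\emptyset}|p_K-p_{K'}|\le C\sum_F|[p]_F|, \tag{3}$$

where $[p]_F$ is the jump and the sum runs over the active faces within $Ch$ of $K$.

**Interpolation.** For $u\in U$, let $I_hu\in\mathrm{CG}_1$ be the Scott–Zhang interpolant with its values at inactive vertices replaced by zero. If $B_K$ denotes the $Ch$-neighborhood of $K$ in $\Omega$, then

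$$\|\nabla I_hu\|_{L^2(K)}\le C\|\nabla u\|_{L^2(B_K)},\qquad h^{-1}\|u-I_hu\|+\|\nabla(u-I_hu)\|\to0. \tag{4}$$

Both properties hold for the unmodified interpolant [15], which vanishes on $\Gamma$. An inactive vertex of $K$ is joined to $\Gamma$ by $O(1)$ edges, so the value removed there is at most $Ch^{1-d/2}\|\nabla u\|_{L^2(B_K)}$. The modification thus respects the first bound. It adds to the second quantity at most $C$ times the norm of $\nabla u$ on a layer of width $Ch$.

### 2.3 Auxiliary constructions

For $u_h\in\mathrm{CG}_1$, let $\nabla_Fu_h$ be the tangential gradient on the face $F$, and define

$$|p|_{u_h}^2=\sum_{F\text{ active}}h^d\,|\nabla_Fu_h|^2\,[p]_F^2 .$$

**Lemma 2.1 (Exchange of dissipation).** *Let $R\in L^1(\Omega)$ satisfy $|\int Rp|\le M|p|_{u_h}$ for all $p\in P_h$. Then there is $\boldsymbol\sigma\in S_h$ with $\|\boldsymbol\sigma\|\le CM$ such that*

$$(\boldsymbol\sigma,\nabla v)=0\quad\forall v\in U_h,\qquad \int_{\omega_K}\boldsymbol\sigma\cdot\nabla u_h=\int_{\omega_K}R\quad\forall K.$$

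*Proof.* The Riesz theorem gives numbers $g_F$ with $\sum h^dg_F^2\le M^2$ and

$$\int Rp=\sum_F h^dg_F|\nabla_Fu_h|[p]_F\qquad\forall p\in P_h.$$

Define $b_F\in\mathrm{DG}_k$ by $(b_F,\varphi)=|F|^{-1}\int_F[\varphi]_F$ for all $\varphi\in\mathrm{DG}_k$. It is supported on the two elements adjacent to $F$, and $\|b_F\|\le Ch^{-d/2}$. Let $\boldsymbol\tau_F$ be a unit tangent to $F$ with $\boldsymbol\tau_F\cdot\nabla_Fu_h=|\nabla_Fu_h|$. Tangential derivatives of continuous finite element functions do not jump, so

$$(b_F\boldsymbol\tau_F,\nabla v)=0,\qquad (b_F\boldsymbol\tau_F,p\nabla u_h)=|\nabla_Fu_h|[p]_F .$$

Take $\boldsymbol\sigma=\sum_F h^dg_Fb_F\boldsymbol\tau_F$. ∎

Since the fields are only square integrable, we measure their local size with a weight.

**Lemma 2.2 (A weight).** *Given $g\in L^2(\Omega)$, there are $N\in L^2(\Omega)$, with $N\ge\max\{1,|g|\}$, and continuous functions $N_h\ge c>0$ with the following properties.*

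*(i) $N_h\to N$ in $L^2$, $N_h(\xi)\le e^{|\xi-\xi'|/h}N_h(\xi')$, and $\|N\|_{L^2(K)}\le C\|N_h\|_{L^2(K)}$ for every $K$.*

*(ii) Every Lipschitz function $v$ of mean zero satisfies $\|Nv\|\le C\|N\nabla v\|$ and $\|N_hv\|\le C\|N_h\nabla v\|$.*

*(iii) The functions $Nv$, for such $v$ with $\|N\nabla v\|\le1$, form a relatively compact subset of $L^2$.*

The proof is in Appendix A. We write $N_F$ for the value of $N_h$ at the barycenter $\xi_F$ of $F$.

**Lemma 2.3 (Non-degenerate faces).** *Let $\beta>0$, and let $v_h\in\mathrm{CG}_1$ be any sequence. There are $y_h\in\mathrm{CG}_1$, vanishing at inactive vertices, such that $y_h/h\rightharpoonup0$ in $L^2$ and*

$$h^{-1}|y_h|+|\nabla y_h|\le C\beta N_h,\qquad |\nabla_F(v_h+y_h)|\ge c\beta N_F\quad\text{on every active face}. \tag{5}$$

*The constants do not depend on $\beta$ or $v_h$.*

*Proof.* Set $m_a=0$ at inactive vertices. Visit the active vertices $a$ in any order, and choose $m_a\in[0,\beta hN_h(a)]$ so that

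$$\big|(v_h(a)\pm m_a)-(v_h(a')\pm m_{a'})\big|\ge c\beta hN_h(a)$$

for all four choices of sign and every neighbor $a'$ that is inactive or already visited. Only boundedly many intervals of length $2c\beta hN_h(a)$ are excluded, so this is possible for a fixed small $c$.

Let $y_h=\sum\pm m_a\varphi_a$, where $\varphi_a$ are the nodal basis functions. Since $d\ge2$, each active face contains an edge with an active endpoint. Hence (5) holds whatever the signs.

Let $H'$ be the dual of $H^d(\Omega)\subset L^\infty(\Omega)$. Choose each sign so that the new term has non-positive scalar product in $H'$ with the preceding sum. Then

$$\|y_h\|_{H'}^2\le C\sum_a m_a^2h^{2d}\le C\beta^2h^{d+2}.$$

Thus $y_h/h$ is bounded in $L^2$ and tends to zero in $H'$, so it tends weakly to zero in $L^2$. ∎

### 2.4 Convergence of the discrete problem

**Theorem 2.4 (Approximation with exact dissipation).** *In the setting above, assume that $q\ne0$ or $\zeta=0$. For every $x\in Z$ there are $x_h\in Z_h$ and numbers $c_h>0$ such that $x_h\to x$ in $X$, $c_h\to1$, and*

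$$\int_K\mathbf s_h\cdot\mathbf e_h=c_h\int_{\omega_K}\mathbf s\cdot\mathbf e\qquad\forall K\in\mathcal T_h \tag{6}$$

*for all small $h$. One can take $c_h=1$ unless $q=2\zeta u\ne0$. In particular, every $x\in Z^-$ is a strong limit of states in $Z_h^-$.*

*Proof.* Apply Lemma 2.2 with $g=|\nabla u|+|\mathbf s|+|q|+|\zeta u|$, and fix $\varepsilon\in(0,1)$. The constants $c,C$ may depend on $x$, but not on $\varepsilon$ or $h$. Inequalities are asserted for $h$ small in terms of $\varepsilon$, and $o(1)$ refers to $h\to0$ with $\varepsilon$ fixed.

**Step 1: waves across the flux.** Choose finitely many disjoint open cubes $Q\Subset\Omega$, vectors $\mathbf s_Q$ and functions $\chi_Q\in C_c^\infty(Q)$ such that

$$\bar{\mathbf s}=\sum_Q\chi_Q\mathbf s_Q\qquad\text{satisfies}\qquad\|\mathbf s-\bar{\mathbf s}\|\le\varepsilon^4 .$$

Take unit vectors $\boldsymbol\nu_Q\perp\mathbf s_Q$, and cutoffs $\hat\chi_Q\in C_c^\infty(Q;[0,1])$ equal to one near $\operatorname{supp}\chi_Q$. Define

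$$w(\xi)=\frac h\varepsilon\sum_Q\hat\chi_Q(\xi)\sin\Big(\frac{\varepsilon^2\,\boldsymbol\nu_Q\cdot\xi}{h}+\vartheta_h\Big).$$

These are the usual plane waves of compensated compactness. The phase $\vartheta_h$ is specified in Step 5, and Steps 1–4 hold for any sequence of phases.

Let $w_h\in\mathrm{CG}_1$ be the nodal interpolant of $w$. Since $|D^2w|\le C\varepsilon^3/h$,

$$\bar{\mathbf s}\cdot\nabla w=0,\quad |w|\le h/\varepsilon,\quad|\nabla w|\le2\varepsilon,\quad h^{-1}|w_h-w|+|\nabla(w_h-w)|\le C\varepsilon^3. \tag{7}$$

By the Riemann–Lebesgue lemma, $w/h\rightharpoonup0$ in $L^2$.

**Step 2: the potential.** Take $y_h$ from Lemma 2.3 with $v_h=I_hu+w_h$ and $\beta=\varepsilon^2$. Put $u_h^0=v_h+y_h$ and $f=q-2\zeta u$. For any $z\in U$,

$$D(u+z)=D(u)+(f,z)-(\zeta z,z).$$

We have $\|u_h^0-u\|\le Ch/\varepsilon$. By (4), (7) and the weak convergence of $(w+y_h)/h$, we also have $|(f,u_h^0-u)|\le C\varepsilon^3h$. Hence $|D(u_h^0)-D(u)|\le C\varepsilon^3h$.

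We now set $u_h=u_h^0+t_h\psi_h$ and arrange that

$$D(u_h)=c_hD(u),\qquad |t_h|+|1-c_h|\le C\varepsilon^3h. \tag{8}$$

The hypothesis leaves three cases.

- If $f\ne0$, let $\psi_h\in\mathrm{CG}_1$ interpolate a fixed $\psi\in C_c^\infty(\Omega)$ with $(f,\psi)=1$. The derivative of $t\mapsto D(u_h^0+t\psi_h)$ is at least $1/2$ on a fixed interval around zero. So (8) can be met with $c_h=1$.
- If $q=\zeta=0$, then $D\equiv0$. Omit the term $t_h\psi_h$ and take $c_h=1$.
- If $q=2\zeta u\ne0$, then $D(u)=(\zeta u,u)>0$. Omit the term $t_h\psi_h$ and take $c_h=D(u_h)/D(u)=1+O(h^2/\varepsilon^2)$.

The function $u_h$ lies in $\mathrm{CG}_1\cap U$ and vanishes on inactive elements. By (4), (7) and (8),

$$z:=u_h-u=w+y_h+z',\qquad h^{-1}\|z'\|+\|\nabla z'\|\le C\varepsilon^3. \tag{9}$$

In particular, $\|\nabla z\|\le C\varepsilon$. Since $|t_h\nabla\psi_h|\le Ch$, we also obtain from (4), (5) and Lemma 2.2(i) that

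$$|\nabla u_h|\le CN_h,\qquad|\nabla_Fu_h|\ge c\varepsilon^2N_F\quad\text{on active faces}. \tag{10}$$

**Step 3: a provisional flux.** Define $\mathbf r\in\nabla U$ by $(\mathbf r,\nabla v)=(\zeta z,v)$ for all $v\in U$. The map $z\mapsto\mathbf r$ is compact on $L^2$. Therefore (9) and the weak convergence of $(w+y_h)/h$ give $\|\mathbf r\|\le C\varepsilon^3h$.

The state $(u_h,\nabla u_h,\mathbf s+\mathbf r)$ belongs to $Z$. Its dissipation defect is

$$R=(\mathbf s+\mathbf r)\cdot\nabla u_h-c_h\,\mathbf s\cdot\nabla u=\mathbf s\cdot\nabla z+\mathbf r\cdot\nabla u_h+(1-c_h)\,\mathbf s\cdot\nabla u .$$

By (2) and (8), $\int R=0$.

**Step 4: estimate of the defect.** Let $p\in P_h$, $j=j(p)$ and $\Lambda=\|N_hj\|$. By (3) and (10),

$$\Lambda\le C\varepsilon^{-2}|p|_{u_h}. \tag{11}$$

Let $\tilde p\in\mathrm{CG}_1$ take at each vertex the value of $p$ on one adjacent element. Then $|p-\tilde p|+h|\nabla\tilde p|\le Cj$. Since $\int R=0$, we may subtract a constant and assume that $\tilde p$ has mean zero. Lemma 2.2(i) and (ii) give

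$$\|Nj\|+h\big(\|N\nabla\tilde p\|+\|N\tilde p\|+\|Np\|+\|N_hp\|\big)\le C\Lambda. \tag{12}$$

By (8), (10) and (12), the last two terms of $R$ contribute at most $C\varepsilon^3\Lambda$ to $|\int Rp|$.

If $\Lambda=0$, then $p=0$. Otherwise, Lemma 2.2(iii) places $hN\tilde p/\Lambda$ in a fixed compact subset of $L^2$. Weak convergence is uniform on compact sets. Thus, for each fixed function $b$ with $b/N$ bounded,

$$|(b\tilde p,w)|+|(b\tilde p,y_h)|\le o(1)\,\Lambda\qquad\text{uniformly in }p. \tag{13}$$

To treat the first term of $R$, define

$$T(\mathbf a,v)=\sum_K\int_K\mathbf a\cdot\nabla\big((p-\tilde p)v\big),\qquad\text{so that}\qquad|T(\mathbf a,v)|\le C\int j\,|\mathbf a|\big(h^{-1}|v|+|\nabla v|\big).$$

Testing (1) with $\tilde pz\in U$ gives

$$\int p\,\mathbf s\cdot\nabla z=(\zeta u-q,\tilde pz)+T(\mathbf s,z')+T(\mathbf s-\bar{\mathbf s},w+y_h)+T(\bar{\mathbf s},w)+T(\bar{\mathbf s},y_h).$$

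We estimate the five terms in absolute value.

1. The first is at most $C\varepsilon^3\Lambda$, by (9), (12) and (13).
2. The second is at most $C\varepsilon^3\|Nj\|\le C\varepsilon^3\Lambda$, by (9).
3. By (5) and (7), $h^{-1}|w+y_h|+|\nabla(w+y_h)|\le CN_h/\varepsilon$. The third is therefore at most $C\varepsilon^{-1}\|\mathbf s-\bar{\mathbf s}\|\Lambda\le C\varepsilon^3\Lambda$.
4. Since $\bar{\mathbf s}\cdot\nabla w=0$, the fourth equals $(\tilde p\,\nabla\cdot\bar{\mathbf s},w)$. This is $o(1)\Lambda$ by (13).
5. Elementwise integration by parts turns the fifth into
$$\sum_F[p]_F\int_F(\bar{\mathbf s}\cdot\mathbf n_F)\,y_h-\big((p-\tilde p)\nabla\cdot\bar{\mathbf s},y_h\big).$$
The last product is $o(1)\Lambda$, because $\|y_h\|\le Ch$.

All faces that meet $\operatorname{supp}\bar{\mathbf s}$ are active. Using (5), (11) and the Cauchy–Schwarz inequality, we obtain

$$\Big|\int Rp\Big|\le C(\varepsilon+\mathcal E_h)\,|p|_{u_h},\qquad \mathcal E_h^2=\sum_Fh^d\left(\frac{\varepsilon^2N_F\max_F|\bar{\mathbf s}\cdot\mathbf n_F|}{|\nabla_Fu_h|}\right)^2, \tag{14}$$

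where the sum runs over those faces.

**Step 5: choice of the phase.** Let $F$ meet $\operatorname{supp}\chi_Q$, and let $\boldsymbol\nu_F$ be the component of $\boldsymbol\nu_Q$ tangent to $F$. Since $\bar{\mathbf s}\perp\boldsymbol\nu_Q$ on $F$, Bessel's inequality gives

$$|\bar{\mathbf s}\cdot\mathbf n_F|\le|\bar{\mathbf s}|\,|\boldsymbol\nu_F|.$$

With $\vartheta_F=\varepsilon^2\boldsymbol\nu_Q\cdot\xi_F/h$, estimates (5), (7), (8) and (10) give

$$\big|\nabla_FI_hu+\varepsilon\cos(\vartheta_F+\vartheta_h)\boldsymbol\nu_F\big|\le|\nabla_Fu_h|+C\varepsilon^2N_F\le C|\nabla_Fu_h|.$$

Taking the component along $\boldsymbol\nu_F$, we find a number $\alpha_F$, independent of $\vartheta_h$, such that

$$\varepsilon|\boldsymbol\nu_F|\,|\cos(\vartheta_F+\vartheta_h)-\alpha_F|\le C|\nabla_Fu_h|.$$

Together with (10), this yields

$$\mathcal E_h^2\le C\sum_Fh^d\max_F|\bar{\mathbf s}|^2\,\min\Big\{1,\frac{\varepsilon N_F}{|\cos(\vartheta_F+\vartheta_h)-\alpha_F|}\Big\}^2. \tag{15}$$

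The right-hand side does not involve $y_h$ or $t_h$. We may therefore choose $\vartheta_h$ to minimize it before carrying out Step 2.

For all $\alpha$ and $t>0$, the set $\{\vartheta\in[0,2\pi]:|\cos\vartheta-\alpha|\le t\}$ has measure at most $C\sqrt t$. Summing over dyadic values of $t$, the squared minimum in (15) has phase average at most $C\min\{1,\sqrt{\varepsilon N_F}\}$. Since $\bar{\mathbf s}$ is smooth and $N_h\to N$ in $L^2$,

$$\limsup_{h\to0}\mathcal E_h^2\le C\varepsilon^8+C\int|\mathbf s|^2\min\{1,\sqrt{\varepsilon N}\}=:\eta(\varepsilon)^2 .$$

By dominated convergence, $\eta(\varepsilon)\to0$ as $\varepsilon\to0$.

**Step 6: conclusion.** Apply Lemma 2.1 to (14), and set $\mathbf s_h=\Pi_h(\mathbf s+\mathbf r)-\boldsymbol\sigma$. Since $\nabla U_h\subset S_h$, the state $x_h=(u_h,\nabla u_h,\mathbf s_h)$ belongs to $Z_h$. Since $u_h$ vanishes on inactive elements,

$$\int_K\mathbf s_h\cdot\nabla u_h=\int_{\omega_K}\big((\mathbf s+\mathbf r)\cdot\nabla u_h-R\big)=c_h\int_{\omega_K}\mathbf s\cdot\nabla u .$$

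Finally, $\limsup_{h\to0}\|x_h-x\|_X\le C(\varepsilon+\eta(\varepsilon))$. Letting $\varepsilon$ tend to zero sufficiently slowly with $h$ completes the proof. ∎

**Theorem 2.5 (Convergence).** *In the setting above, assume that $q\ne0$, or $\zeta=0$, or $\zeta>0$ a.e. Let $\rho_h\to\infty$, the value $\rho_h=\infty$ being allowed. Then P2 and P2$_h$ have solutions, and the discrete minimum values converge to the exact one. Every sequence of solutions of P2$_h$ has a subsequence that converges strongly in $X$ to a solution of P2. Moreover, every strict local minimizer of P2 is a strong limit of local minimizers of P2$_h$.*

*Proof.* The Galerkin solution with $\mathbf s_h=-\nabla u_h$ belongs to $Z_h^-$. By coercivity, P2$_h$ has a solution $x_h$, with minimum value $m_h$.

Every state in $Z^-$ is a strong limit of states in $Z_h^-$. Theorem 2.4 gives this except when $q=0$ and $\zeta>0$ a.e. In that case (2) forces $u=0$, and $(0,\mathbf 0,\Pi_h\mathbf s)$ serves. Consequently,

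$$\limsup_{h\to0}m_h\le\inf_{Z^-}J. \tag{16}$$

Thus $x_h$ is bounded and $\mathcal V_h(x_h)\to0$. Along a subsequence, $x_h\rightharpoonup x\in Z$ and $u_h\to u$ in $L^2$.

To show that $x\in Z^-$, we use the div–curl argument [10] in a discrete form (compare [5]). Let $0\le\varphi\in C_c^\infty(\Omega)$, and let $v_h\in U_h$ be the nodal interpolant of $\varphi u_h$. Superapproximation [12] gives $\|\nabla(\varphi u_h-v_h)\|\le C_\varphi h\|u_h\|_{H^1}$. Hence

$$\int\varphi\,\mathbf s_h\cdot\mathbf e_h=(\zeta u_h-q,v_h)-(u_h\mathbf s_h,\nabla\varphi)+O(h)\ \longrightarrow\ (\zeta u-q,\varphi u)-(u\mathbf s,\nabla\varphi)=\int\varphi\,\mathbf s\cdot\mathbf e .$$

Replacing $\varphi$ by its element means shows that the left-hand side is at most $\|\varphi\|_\infty\mathcal V_h(x_h)+O(h)$. Therefore $x\in Z^-$.

By (16) and weak lower semicontinuity, $x$ solves P2, and both $m_h$ and $J(x_h)$ tend to $J(x)$. Since $J$ is a squared Hilbert distance, the convergence of $x_h$ is strong. The argument applies to every subsequence, so the whole sequence $m_h$ converges.

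For a strict local minimizer $x$, repeat the argument in a closed ball centered at $x$ in which $x$ is the only minimizer. The discrete minimizers in that ball converge to $x$, so they eventually lie in its interior. ∎

**Remark.** Theorem 2.5 covers every constant $\zeta\ge0$, with any source $q\in L^2(\Omega)$.

## 3 Analytical test cases

We now examine the order of convergence and the case excluded from Theorem 2.5. In each test case, the solution $x$ of P1 belongs to $Z^-$ and is therefore the unique solution of P2. We denote by $x_h^0$ the minimizer of $J$ over $Z_h$, which is the approximation studied in [4].

### 3.1 Test case 1: a uniformly dissipative solution

**Proposition 3.1 (No loss of order).** *Suppose that the solution of P1 satisfies $-\mathbf s\cdot\mathbf e\ge c_1(|\mathbf e|^2+|\mathbf s|^2)$ a.e., with $c_1>0$. Then every solution of P2$_h$ satisfies*

$$\|x-x_h\|_X\le C\|x-x_h^0\|_X,$$

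*with $C$ independent of $h$ and $\rho_h$.*

*Proof.* Where $\mathbf e=0$ we have $\mathbf s=0$, and we set $A=I$. Elsewhere, set

$$A=|\mathbf e|^{-2}\big(-(\mathbf s\cdot\mathbf e)I+\mathbf e\otimes\mathbf s-\mathbf s\otimes\mathbf e\big).$$

Then $A$ is bounded and uniformly elliptic, and $\mathbf s=-A\nabla u$.

Let $\hat u_h\in U_h$ be the Galerkin solution for the conductivity $A$, and let $\hat{\mathbf s}_h=-\Pi_h(A\nabla\hat u_h)$. The resulting state $\hat x_h$ belongs to $Z_h^-$. By Céa's lemma,

$$\|x-\hat x_h\|_X\le C\Big(\inf_{v\in U_h}\|\nabla(u-v)\|+\|\mathbf s-\Pi_h\mathbf s\|\Big)\le C\|x-x_h^0\|_X .$$

On $Z_h$ we have $J=J(x_h^0)+\frac12\|\cdot-x_h^0\|_X^2$. Hence $\|x_h-x_h^0\|_X\le\|\hat x_h-x_h^0\|_X$, and the triangle inequality gives the claim. ∎

### 3.2 Test case 2: a vortex

Let $\Omega=(-1,1)^2$, $\Gamma=\partial\Omega$, $q=\zeta=0$ and $k=0$. The meshes consist of equal squares cut by parallel diagonals. For a profile $\phi\in W^{2,\infty}$ with compact support in $(0,1)$, take

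$$u=\phi(|\xi|),\qquad\mathbf s=(-\xi_2,\xi_1),\qquad(\tilde{\mathbf e},\tilde{\mathbf s})=(\nabla u,\mathbf s).$$

Then $\nabla\cdot\mathbf s=0$ and $\mathbf s\cdot\nabla u=0$, so $x\in Z^-$. The nodal interpolant of $u$ and the flux $\Pi_h\mathbf s$ form a state in $Z_h$. Hence $\|x-x_h^0\|_X\le Ch$.

**Theorem 3.2 (Loss of order).** *In this setting:*

*(a) If $\phi$ is smooth and $\phi'$ changes sign in $(\frac14,\frac34)$, then $\operatorname{dist}_X(x,Z_h^-)\ge ch^{1/2}$ for small $h$.*

*(b) There is $\phi\in W^{2,\infty}$ for which $\operatorname{dist}_X(x,Z_h^-)\ge ch^{1/3}/|\log h|$ for small $h$.*

The mechanism resembles locking in strongly anisotropic diffusion [2].

*Proof.* Suppose that $[\frac14,\frac34]$ contains $n$ disjoint intervals, each having two subintervals of length $\ell\ge4h$ on which $\phi'\ge a$ and $\phi'\le-a$, respectively, with $a>0$. We claim that

$$\|x-x_h\|_X^2\ge c\,n\min\{h,a^2\ell\}\qquad\forall x_h\in Z_h^-. \tag{17}$$

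By (2), the total discrete dissipation is zero. Hence $\mathbf s_h\cdot\mathbf e_h=0$ on every triangle.

Fix one of the intervals $I$ and a row of squares in the strip $\frac1{20}\le\xi_2\le\frac1{10}$. The squares of this row contained in $\{\xi_1>0,\ |\xi|\in I\}$ form a chain of triangles. Consecutive triangles share an edge with unit tangent $\boldsymbol\tau=(0,1)$ or $(1,\pm1)/\sqrt2$. Throughout the chain, $\xi\cdot\boldsymbol\tau\ge\frac1{20}$.

Let $\mathbf m_K$ be $\mathbf s_h|_K$ rotated by $-\pi/2$. The same rotation takes $\mathbf s$ to $\xi$. There are two possibilities.

- On some triangle $K$ of the chain, $|\mathbf m_K-\xi|\ge\frac1{20}$ everywhere. This triangle contributes at least $ch^2$ to the squared error.
- No such triangle exists. Then $\mathbf m_K\cdot\boldsymbol\tau>0$ and $\mathbf m_K\cdot\xi>0$ on each $K$, and orthogonality gives $\mathbf e_h|_K=\lambda_K\mathbf m_K$. Continuity of $u_h$ implies $\lambda_K\mathbf m_K\cdot\boldsymbol\tau=\lambda_{K'}\mathbf m_{K'}\cdot\boldsymbol\tau$ for consecutive triangles. So the $\lambda_K$ all have the same sign or all vanish, and the radial component of $\mathbf e_h$ cannot change sign along the chain. Therefore $|\mathbf e-\mathbf e_h|\ge a$ on a set of area at least $c\ell h$.

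Summing over the $n$ intervals and at least $c/h$ rows proves (17). Part (a) follows with $n=1$ and fixed $a,\ell$.

For (b), fix $0\ne\phi_0\in C_c^\infty(0,1)$. For each $i\ge1$, take $\lfloor2^i/(8i^2)\rfloor$ translates of $4^{-i}\phi_0(2^i\,\cdot)$. Their supporting intervals have total length below $\frac12$, so they can all be placed disjointly in $[\frac14,\frac34]$. Their sum $\phi$ belongs to $W^{2,\infty}$. Given $h$, use the level with $2^{-i}\simeq h^{1/3}$. Then $a\simeq\ell\simeq h^{1/3}$ and $n\simeq h^{-1/3}|\log h|^{-2}$, and (17) gives the claim. ∎

### 3.3 Test case 3: a dense absorbing region without a source

**Proposition 3.3 (Locking).** *For $q=0$, there are a smooth $\zeta\ge0$ and data such that the unique solution $x$ of P2 satisfies $\operatorname{dist}_X(x,Z_h^-)\ge c>0$ for every mesh and every degree $k$.*

*Proof.* Let $\{\xi_i\}$ be dense in $\Omega$. Points have zero $H^1$ capacity when $d\ge2$. We can thus find $0\le\theta_i\in H^1(\mathbb R^d)$, equal to one on an open ball $B_i$ around $\xi_i$, with $\sum\|\theta_i\|_{H^1}$ as small as we wish. For a fixed $0\ne\varphi\in C_c^\infty(\Omega)$, the function

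$$u=\varphi\,\Big(1-\sum_i\theta_i\Big)_+$$

is then a non-zero element of $U$ that vanishes on $B=\bigcup B_i$.

Choose a smooth bounded $\zeta\ge0$ that is positive exactly on $B$. The state $x=(u,\nabla u,\mathbf 0)$ belongs to $Z^-$ and solves P2 for the data $(\nabla u,\mathbf 0)$.

For $x_h\in Z_h^-$, identity (2) gives $(\zeta u_h,u_h)\le0$. So $u_h$ vanishes on the dense set $B\cap\Omega$, and by continuity it vanishes everywhere. Hence $\|x-x_h\|_X\ge\|\nabla u\|$. ∎

## 4 Conclusions

On quasi-uniform meshes, with homogeneous boundary conditions and $\zeta\ge0$, the second law can be imposed exactly on each element of the natural formulation without losing convergence. The only possible exception is a source-free problem whose reaction coefficient vanishes on part of the domain, and there locking does occur in an example. Exact enforcement keeps the optimal order when the unconstrained solution is uniformly dissipative. At lowest order, it can cost at least half an order when the flux runs along the level lines of the potential.

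Several questions remain open. We have no general upper bound on the rate, so the exponents in Theorem 3.2 are not claimed to be the worst possible. The convergence proof does not cover graded meshes, the equal-order methods of [4], or a pointwise constraint for $k\ge1$. Finally, our results concern minimizers. They do not show that a given solver finds them, or that the discrete multipliers of [1] converge.

## Appendix A. Construction of the weight

*Proof of Lemma 2.2.* Let $\gamma(\xi)=|\xi|^{1-d}$ for $|\xi|\le\operatorname{diam}\Omega$, and let $\gamma=0$ otherwise. Extend $|\nabla v|$ by zero outside $\Omega$. Every Lipschitz $v$ of mean zero satisfies

$$|v|\le C\,\gamma*|\nabla v|\quad\text{a.e. in }\Omega. \tag{18}$$

Indeed, divide $\Omega$ into finitely many simplices. On each of them, the bound holds for $v$ minus its mean over that simplex [8, Lemma 7.16]. By the Poincaré inequality, those means are bounded by $C\|\nabla v\|_{L^1}\le C\gamma*|\nabla v|$.

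We use Rubio de Francia's iteration [13]. With $L=2\|\gamma\|_{L^1}$, set

$$W^{(0)}=(1+g^2)1_\Omega,\qquad W^{(i+1)}=L^{-1}\gamma*W^{(i)},\qquad W=\sum_{i\ge0}W^{(i)}.$$

Then $W\in L^1(\mathbb R^d)$ and $\gamma*W\le LW$. Let $W_h$ be the convolution of $W$ with the probability density $c_dh^{-d}e^{-|\xi|/h}$. It also satisfies $\gamma*W_h\le LW_h$. Take $N=\sqrt W$ and $N_h=\sqrt{W_h}$ on $\Omega$.

The lower bound on $N_h$ and property (i) follow from the form of the kernel, together with

$$|N_h-N|^2\le|W_h-W|,\qquad W_h\ge ch^{-d}\int_KW\quad\text{on }K.$$

For $0\le\gamma'\le\gamma$, the Cauchy–Schwarz inequality and Fubini's theorem give

$$\int W(\gamma'*|\nabla v|)^2\le\|\gamma'\|_{L^1}\int(\gamma*W)|\nabla v|^2\le L\|\gamma'\|_{L^1}\|N\nabla v\|^2. \tag{19}$$

The same holds with $W_h$ and $N_h$. Taking $\gamma'=\gamma$ and using (18) proves (ii).

For (iii), take $\gamma'=\gamma1_{\{|\xi|<r\}}$, and suppose that $\|N\nabla v\|\le1$. By (18) and (19), $|Nv|$ is bounded by $Cr^{1-d}N$ plus a function of $L^2$ norm at most $C\sqrt r$. The functions $(Nv)^2$ are therefore equi-integrable. Since $N\ge1$, the functions $v$ are bounded in $H^1$, so every sequence of them has an a.e. convergent subsequence. Vitali's theorem completes the proof. ∎
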